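# Limits of sequence independent lifting for flow cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when flow cover inequalities are lifted with a superadditive function instead of sequentially. For every $k\ge1$ and $0<\varepsilon\le1$ we construct a single-node flow model with $O(k)$ arcs and large capacities in which one sequentially lifted flow cover inequality closes the whole integrality gap. In the same model, all inequalities obtained by one round of sequence independent lifting together close at most a fraction $\varepsilon$ of the gap. This allows every superadditive function and every starting inequality with at most $k$ distinct nonzero slopes, or signed flow coefficients. We also study the fraction of the gap that all valid inequalities with at most $k$ nonzero slopes are guaranteed to close in a model with $n$ arcs. It is zero for $k<n/2-1$, positive for $k\ge n/2+1$, and exactly $1/(n-k+1)$ for $2n/3<k<n$.

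## 1. Introduction

The flow cover inequalities of Padberg, Van Roy and Wolsey [12] and Van Roy and Wolsey [14] are standard cuts for mixed 0-1 programs. Gu, Nemhauser and Savelsbergh [7] describe two ways to strengthen them. Sequential lifting treats one arc at a time and gives facets, but it needs a new lifting function for each arc. Sequence independent lifting, which goes back to Wolsey [15] and is developed in [8, 1], uses one superadditive function for all arcs. The families tested in [7] make a second simplification: all their flow coefficients are $0$ or $\pm1$.

One might hope to recover the lost strength with a better superadditive function, a better cover, or a few exact lifting steps at the start. We show that in the worst case these remedies fail, even in combination. We measure a family of cuts by the fraction of the gap between the LP bound and the optimal value that it closes when all its members are added at once.

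Our main result is a model with $16k+136$ arcs in which one sequentially lifted flow cover inequality closes the gap. Sequence independent lifting, started from all inequalities with at most $k$ nonzero slopes, closes at most a fraction $\varepsilon$. Disjoint copies of the model give an exponential separation between the two kinds of lifting in branch-and-cut with variable branching.

We then isolate the effect of the flow coefficients. Let $\varphi(n,k)$ be the worst-case fraction of the gap closed, in a model with $n$ arcs, by all valid inequalities with at most $k$ distinct nonzero slopes. We prove that

$$
\begin{array}{ll}
\varphi(n,k)=0 & \text{if } k<n/2-1,\\
\varphi(n,k)>0 & \text{if } k\ge n/2+1,\\
\varphi(n,k)=1/(n-k+1) & \text{if } 2n/3<k<n.
\end{array}
$$

For integer data with total capacity $M$, we show that $\Theta(\log M)$ slopes are necessary and sufficient to guarantee a quarter of the gap. The large capacities in our examples are therefore unavoidable. Our negative results concern one round of superadditive lifting on the flow conservation row. They make no claim about repeated rounds or about typical instances.

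The closest earlier comparison of lifting procedures is by Prasad et al. [13]. They show that, for a given knapsack cover, one superadditive function can be arbitrarily worse than another. Our bound holds for all covers and all functions simultaneously. Gu, Nemhauser and Savelsbergh [6] and Hunsaker and Tovey [9] give knapsack problems that need exponential trees despite lifted cover inequalities. In our examples, sequential lifting removes the need to branch.

Marchand and Wolsey [11] and Louveaux and Wolsey [10] derive flow cover inequalities from sets with a single continuous variable, which explains why one nonzero slope arises so often. Dash, Günlük and Wolsey [5] bound the number of distinct continuous coefficients in facets of the continuous knapsack set, and show that more than one can occur. Their results concern exact descriptions, while ours show that many slopes are needed even for a weak approximation. On the positive side, flow cover inequalities give the convex hull for inflow arcs of equal capacity [12]. Carnes and Shmoys [4] obtain an integrality ratio of 2 for single-demand facility location. Such a ratio does not bound the fraction of the gap that is closed.

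Sections 2 and 3 give the definitions and two basic observations. Section 4 separates sequential from sequence independent lifting. Section 5 constructs models that require many slopes, and Section 6 proves the corresponding guarantees.

## 2. Flow cover inequalities and their slopes

Let $N=N^+\cup N^-$ be a set of $n$ arcs with capacities $m_j>0$. Put $\delta_j=1$ for inflow arcs $j\in N^+$ and $\delta_j=-1$ for outflow arcs $j\in N^-$. With $T_j=\{(x_j,y_j):0\le x_j\le m_jy_j,\ y_j\in\{0,1\}\}$, the single-node flow model is

$$
X=\Big\{(x,y):\ \sum_{j\in N}\delta_jx_j\le d,\ \ (x_j,y_j)\in T_j,\ j\in N\Big\}.
$$

Its LP relaxation is $P$. Arc $j$ is *open* if $y_j=1$. We write inequalities as

$$
F(x,y)=\sum_{j\in N}(\alpha_j\delta_jx_j+\beta_jy_j)-\gamma\le0. \tag{1}
$$

**Definition 1.** *The number $\alpha_j$ is the slope of arc $j$. We call (1) a $k$-slope inequality if its slopes take at most $k$ distinct nonzero values.*

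No condition is imposed on the $\beta_j$. The families SGFCI, EGFCI, LFCI and LSGFCI of [7], whose slopes are 0 or 1, consist of 1-slope inequalities. Every inequality in the $y$ variables alone is also a 1-slope inequality.

An *instance* is a nonempty set $X$ with an affine objective $c$ such that $Z_{lp}=\min_Pc$ is smaller than $Z_{ip}=\min_Xc$. Suppose that adding a family of valid inequalities to $P$ raises the minimum to $Z_{root}$. The family then *closes the fraction* $(Z_{root}-Z_{lp})/(Z_{ip}-Z_{lp})$ of the gap. We let $\varphi(n,k)$ be the infimum of this fraction, over instances with $n$ arcs, for the family of all valid $k$-slope inequalities.

Define the slack, the unused capacities and the *excess* by

$$
s=d-\sum_j\delta_jx_j,\qquad \sigma_j=m_jy_j-x_j,\qquad e(y)=\sum_j\delta_jm_jy_j-d.
$$

They satisfy

$$
e(y)=\sum_j\delta_j\sigma_j-s. \tag{2}
$$

We say that arc $p$ *absorbs* the excess if $\delta_p$ is the sign of $e(y)$, $\sigma_p=|e(y)|$, and all other $\sigma_j$ are zero. In that case $s=0$.

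**Proposition 1.** *Let $(x,y)\in X$, and let a number $\rho_j>0$ be given for each open arc. Suppose that $|e(y)|\ge1$, and that $|e(y)|\ge\rho_j$ for every open arc $j$ such that $\delta_j$ is the sign of $e(y)$. Then $s+\sum_{j\text{ open}}\sigma_j/\rho_j\ge1$.*

*Proof.* Closed arcs have $\sigma_j=0$. By (2), $\sum_{j\in N^+}\sigma_j\ge e(y)$ if $e(y)>0$, and $s+\sum_{j\in N^-}\sigma_j\ge|e(y)|$ if $e(y)<0$. Divide by $|e(y)|$. □

## 3. Lifting with a superadditive function

We use the framework of [7, Sections 3 and 4]. Each arc $j$ in a set $J\subseteq N$ is fixed at $(\bar x_j,\bar y_j)\in\{(0,0),(m_j,1)\}$. The restriction of (1) obtained in this way is the *seed*. It is assumed valid for the restricted model.

Sequential lifting releases the fixed arcs one at a time. The step for arc $p$ is *maximal* if the new inequality is valid and has two tight feasible points whose vectors $(x_p-\bar x_p,y_p-\bar y_p)$ are linearly independent. Such a step raises the dimensions of both the polytope and the face by two. It therefore takes a facet of a full-dimensional polytope to a facet of a full-dimensional polytope.

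For sequence independent lifting, define the displacement

$$
z(x)=\sum_{j\in J}\delta_j(x_j-\bar x_j).
$$

Let $Z$ be the interval of values that it takes when $0\le x_j\le m_j$ for all $j\in J$. The lifting function of the seed is

$$
f(z)=\min\Big\{-F(x,y):\ \sum_{j\in N}\delta_jx_j\le d-z,\ \ (x_j,y_j)\in T_j\ (j\notin J),\ \ (x_j,y_j)=(\bar x_j,\bar y_j)\ (j\in J)\Big\},
$$

with $f(z)=\infty$ if there is no feasible point.

**Definition 2.** *Inequality (1) belongs to the family $\mathcal S_k$ if, for some choice of $J$ and of the fixed values, its seed is a valid $k$-slope inequality and there is a function $g:Z\to\mathbb R$ such that*

1. *$g\le f$ on $Z$;*
2. *$g(z)+g(z')\le g(z+z')$ whenever $z,z',z+z'\in Z$;*
3. *$\alpha_j\delta_j(x_j-\bar x_j)+\beta_j(y_j-\bar y_j)\le g(\delta_j(x_j-\bar x_j))$ for all $j\in J$ and $(x_j,y_j)\in T_j$.*

These inequalities are valid for $X$ by [7, Theorem 3]. The lifted arcs may have any number of distinct slopes, and $g$ need not be computable. The seed may be any flow cover inequality in which $k-1$ further arcs have already been lifted exactly. Taking $J=\emptyset$ shows that $\mathcal S_k$ contains all valid $k$-slope inequalities.

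A superadditive function cannot take account of the fact that each arc is available only once. The usual validity argument gives the following statement.

**Proposition 2.** *Let (1) satisfy Definition 2, and let $p\in J$. Suppose that $\sum_j\delta_jx_j\le d$, that $z(x)\in Z$, and that $(x_j,y_j)\in T_j$ for all $j\ne p$. If*

$$
(x_p,y_p)=(x_p',y_p')+(x_p'',y_p'')-(\bar x_p,\bar y_p)\quad\text{with }(x_p',y_p'),(x_p'',y_p'')\in T_p,
$$

*then $F(x,y)\le0$.*

*Proof.* Write $z=z(x)$ as a sum of terms $z_i\in Z$, with two terms for $p$ and one for each other arc of $J$.

We order the terms so that all partial sums lie in $Z$. While both positive and nonpositive terms remain, take a nonpositive term if the current sum is nonnegative, and a positive term otherwise. The new sum lies between the old sum and the term. Once only one kind of term remains, the sums move monotonically to $z$. Condition 2 now gives $\sum_ig(z_i)\le g(z)$.

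Let $(\hat x,\hat y)$ be obtained from $(x,y)$ by resetting the arcs of $J$ to their fixed values. This point is feasible in the definition of $f(z)$. Hence

$$
F(x,y)\le F(\hat x,\hat y)+\sum_ig(z_i)\le-f(z)+g(z)\le0.
$$

□

## 4. A model that requires sequential lifting

**Theorem 1.** *For every $k\ge1$ and $0<\varepsilon\le1$ there is an instance with $16k+136$ arcs, integer capacities and demand, $Z_{lp}=0$ and $Z_{ip}=1$, with the following properties.*

1. *The inequality $c\ge1$ defines a facet of $\operatorname{conv}(X)$. Up to scaling, it is obtained from a flow cover inequality by maximal sequential lifting.*
2. *Some point of $P$ with objective value $\varepsilon$ satisfies every inequality in $\mathcal S_k$.*

The proof occupies Sections 4.1–4.3.

### 4.1. Construction

Let $q=k+8$ and $\eta=\varepsilon/(2q)$, and let $R\ge2/\eta$ be an integer. The model has four kinds of arcs: graded, auxiliary, small and escape arcs.

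For $i=1,\dots,q$ there are two *graded* arcs, an inflow arc $i^+$ and an outflow arc $i^-$. Put $\rho_{i^+}=\rho_{i^-}=R^i$. Let $G$ be the set of graded arcs, and let $K=\sum_{p\in G}\rho_p$.

Introduce auxiliary 0-1 variables $u^0,u^+,u^-$, and $a_p,a_p',b_p,v_p,v_p',w_p,w_p'$ for each $p\in G$. Let $\xi$ be the vector of these variables together with the $y_p$, $p\in G$. Consider the system

$$
\begin{aligned}
&\delta_p(y_p+v_p+w_p-a_p-2b_p)=0, && a_p+a_p'-u^0=0, && p\in G,\\
&v_p+v_p'-u^{-\delta_p}=0, && w_p+w_p'-u^{-\delta_p}=0, && p\in G,\\
&u^0-u^+-u^-=0.
\end{aligned}\tag{3}
$$

Denote its left-hand sides by $E_1,\dots,E_L$. We combine them into one row with positional weights, a classical device [3]. Define

$$
E_0(\xi)=4(u^+-u^-)+\sum_{p\in G}\delta_p(\rho_p-1)(a_p-u^{-\delta_p}),\qquad
\Lambda(\xi)=E_0(\xi)+K\sum_{l=1}^L10^lE_l(\xi).
$$

Every variable occurs in (3), with coefficients of absolute value at most 2. The coefficients of $E_0$ have absolute value at most $K$. Hence every coefficient of $\Lambda$ is a nonzero integer.

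For $p\in G$, define $m_p$ so that $\delta_pm_p$ is the coefficient of $y_p$ in $\Lambda$. Then $m_p\ge10K$. For an auxiliary variable with coefficient $\kappa$, create an *auxiliary* arc $j$ with $\delta_jm_j=-\kappa$, and identify the variable with $1-y_j$.

There are three *small* arcs of capacity 2: inflow arcs 1 and 2, and outflow arc 3. Let

$$
\tau=2y_1+2y_2-2y_3-1\in\{-3,-1,1,3\}.
$$

Finally, there are two *escape* arcs, an inflow arc $o^+$ and an outflow arc $o^-$. Their capacity is the maximum of $|\tau+\Lambda(\xi)|$ over all 0-1 values. Choose the integer $d$ so that

$$
e(y)=\tau+\Lambda(\xi)\quad\text{whenever both escape arcs are closed.}
$$

The number of arcs is $2q+(14q+3)+5=16k+136$. With $\rho_j=1$ for small and auxiliary arcs, the objective is

$$
c=s+y_{o^+}+y_{o^-}+\sum_{j\ne o^+,o^-}\sigma_j/\rho_j .
$$

It is nonnegative on $P$.

For a sign $\delta$, a solution of (3) with $u^\delta=1$ and $u^{-\delta}=0$ is in *mode* $\delta$. In this mode a graded arc is *active* if $\delta_p=\delta$, and *passive* otherwise. If the escape arcs are closed, then

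$$
\delta\,e(y)=4+\delta\tau+\sum_{p\text{ active}}(\rho_p-1)a_p+\sum_{p\text{ passive}}(\rho_p-1)(1-a_p). \tag{4}
$$

The *state* of $p\in G$ is the vector $(y_p,a_p,b_p,v_p,w_p)$. The mode and the states determine the primed variables through (3).

### 4.2. The sequentially lifted inequality

We first show that $c\ge1$ on $X$. This is clear if an escape arc is open. Otherwise Proposition 1 applies in each of the following cases.

*Case 1. System (3) is violated.* Since $|E_l|\le3$ for $l\ge1$, the sum $\sum_{l\ge1}10^lE_l$ is a nonzero multiple of 10. Also $|\tau+E_0|\le7+K-2q\le K$. Thus $|e(y)|\ge9K$.

*Case 2. System (3) holds and $u^0=0$.* Then $u^+=u^-=0$ and $a_p=v_p=w_p=0$. Hence $y_p=2b_p$, so every graded arc is closed. The excess is $\tau\ne0$.

*Case 3. The solution is in mode $\delta$.* By (4), $\delta e(y)\ge1$. An active arc has $v_p=w_p=0$, and therefore $y_p=a_p$. If it is open, (4) gives $\delta e(y)\ge\rho_p$.

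Now fix arcs 2 and 3 and the auxiliary arcs at $(m_j,1)$. Fix the escape and graded arcs at $(0,0)$. Then $\xi=0$, and the restricted model is $\{(x_1,y_1)\in T_1:x_1\le1\}$. On it, $(1-c)/2\le0$ reads

$$
x_1+(1-y_1)\le1.
$$

This is the flow cover inequality for the cover $\{1\}$, with $m_1=2$ and $\lambda=1$. It defines a facet of the convex hull, which is a triangle.

Release arc 2, arc 3, the escape arcs, the auxiliary arcs and the graded arcs, in this order. For each released arc $p$ we give two points with $c=1$ in which all later arcs have their fixed values. Unless stated otherwise, $s=0$ and every open arc other than an escape arc is full.

- *Arcs fixed at $(m_p,1)$.* For the first point, leave $y_j$ at its fixed value for all $j\ne1$. Choose $y_1$ so that $\tau=\delta_p$, and let $p$ absorb the excess. The second point has $y_p=0$. For $p=2$, take $(y_1,y_2,y_3)=(1,0,1)$ and $s=1$. For $p=3$, take $(y_1,y_2,y_3)=(0,1,0)$ and $\sigma_2=1$. For an auxiliary arc, close $p$ and balance the row with one escape arc.
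- *Escape arcs.* Open $p$ with flow $t=1$ or $t=3$, and choose $\tau=-\delta_pt$.
- *Graded arcs.* For the first point, open $p$ and balance the row with one escape arc. For the second, use mode $\delta_p$ and $\tau=-3\delta_p$. Give $p$ the state $(1,1,0,0,0)$, the other active arcs the state $(0,0,0,0,0)$, and the passive arcs the state $(0,1,0,1,0)$. By (4) the excess is $\delta_p\rho_p$, and we let $p$ absorb it.

The vectors $(x_p-\bar x_p,y_p-\bar y_p)$ in the three cases are

$$
\{(-1,0),(-m_p,-1)\},\qquad\{(1,1),(3,1)\},\qquad\{(m_p,1),(m_p-\rho_p,1)\}.
$$

Each pair is linearly independent, so every step is maximal. This proves property 1 and $Z_{ip}=1$.

### 4.3. The sequence independent inequalities

We express one fractional vector $y^*$ as an average in many ways. Assign to each graded arc one of the patterns in Table 1.

**Table 1.** States $(y_p,a_p,b_p,v_p,w_p)$ for the three patterns

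| Pattern | When active | When passive |
|---|---|---|
| idle | $(0,0,0,0,0)$ | $(1,1,0,0,0)$ or $(1,1,1,1,1)$ |
| loaded | $(1,1,0,0,0)$ | $(0,0,0,0,0)$ or $(0,0,1,1,1)$ |
| doubled | $(2,0,1,0,0)$ or $(0,0,0,0,0)$ | $(0,1,0,1,0)$ or $(0,1,0,0,1)$ |

Draw the mode $\delta$ uniformly at random, set $\tau=-3\delta$, and close the escape arcs. Where the table lists two states, use each with conditional probability $1/2$. The choices for different arcs may be correlated.

Every outcome satisfies (3). It is a 0-1 vector, except that a doubled arc may have $y_p=2$. All three patterns have mean state $(\frac12,\frac12,\frac14,\frac14,\frac14)$. Hence the mean $y^*$ of $y$ does not depend on the patterns.

By (4), the excess in mode $\delta$ is $\delta t$, where

$$
t=1+\sum_{p\text{ loaded}}(\rho_p-1)\le K.
$$

So $e(y^*)=0$. With $x_j^0=m_jy_j^*$, the point $(x^0,y^*)$ lies in $P$ and has objective value 0. Thus $Z_{lp}=0$.

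Obtain $x^*$ from $x^0$ by reducing the flow on each graded arc $p$ by $\eta\rho_p$. The flows remain nonnegative and $s$ remains zero. Hence $(x^*,y^*)\in P$, and its objective value is $2q\eta=\varepsilon$.

Suppose that $(x^*,y^*)$ violates an inequality $F\le0$ of $\mathcal S_k$, with lifted set $J$. Put $V=F(x^0,y^*)$ and $\Delta_i=\alpha_{i^+}-\alpha_{i^-}$. Then

$$
0<F(x^*,y^*)=V-\eta\sum_{i=1}^qR^i\Delta_i. \tag{5}
$$

We will show that the seed has too many slopes.

In each outcome, let some active graded arc absorb the excess. Let $\bar\alpha^\delta$ be the mean slope of this arc, conditional on mode $\delta$. If all the resulting points satisfy $F\le0$, averaging gives

$$
V\le\frac t2(\bar\alpha^+-\bar\alpha^-). \tag{6}
$$

First, load $i^+$ and $i^-$, leave the other arcs idle, and let the loaded arcs absorb. All outcomes lie in $X$, so $V\le(R^i-\frac12)\Delta_i$. If $V\le0$, this gives $R^i\Delta_i\ge2V$ for all $i$. The right-hand side of (5) is then at most $(1-\varepsilon)V\le0$, a contradiction. So $V>0$, and we scale to $V=1$. All $\Delta_i$ are now positive, and (5) gives

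$$
\Delta_i<R^{-i}/\eta\le R^{1-i}/2.
$$

Second, load any two arcs $i^+$ and $l^-$ and let them absorb. Then (6) gives $\alpha_{i^+}>\alpha_{l^-}$. Choose $\theta$ with $\alpha_{l^-}<\theta<\alpha_{i^+}$ for all $i$ and $l$, and put $\pi_p=|\alpha_p-\theta|$. Since $\pi_{i^+}+\pi_{i^-}=\Delta_i$,

$$
0<\pi_{i^\delta}<R^{1-i}/2. \tag{7}
$$

Third, call an index $i$ *regular* if, for each sign $\delta$, either $i^\delta\notin J$ or $J$ contains at least three arcs $l^\delta$ with $l>i$. At most three indices fail this condition for each sign. Hence at least $q-6=k+2$ indices are regular.

Fix a regular $i$ and load $i^+$ and $i^-$. For each sign $\delta$, choose the absorbing arcs in mode $\delta$ as follows. Arcs whose pattern is not specified are idle.

*Case 1. $i^\delta\notin J$.* Let $i^\delta$ absorb. The outcomes in mode $\delta$ lie in $X$.

*Case 2. $i^\delta\in J$, and some $p=l^\delta\in J$ with $l>i$ is fixed at $(m_p,1)$.* Let $p$ absorb, although it is closed. Then

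$$
(x_p,y_p)=(-t,0)=(0,0)+(m_p-t,1)-(m_p,1).
$$

Both $p$ and $i^\delta$ belong to $J$ and have sign $\delta$. So $z(x)$ has the same value as at the point of $X$ in which $i^\delta$ absorbs. Thus $z(x)\in Z$, and Proposition 2 gives $F\le0$.

*Case 3. Neither of these cases applies.* Then $J$ contains three arcs $p,p',p''$ of the form $l^\delta$ with $l>i$, all fixed at $(0,0)$. Let $p''$ have the largest capacity of the three. Make $p$ and $p'$ doubled, and correlate them so that in mode $\delta$ exactly one has $y$-value 2. Let that arc, say $p$, absorb. Then

$$
(x_p,y_p)=(m_p,1)+(m_p-t,1).
$$

Arc $p''$ is idle and active, so it carries no flow. Moving $m_p$ units from $p$ to $p''$ leaves $z(x)$ unchanged and puts all flows within their capacities. Thus $z(x)\in Z$, and Proposition 2 again gives $F\le0$.

The choices for the two signs do not interfere, because doubled arcs take 0-1 values when passive. So (6) applies with $t=2R^i-1$. It follows that in one of the two modes the mean value of $\pi$ on the absorbing arc exceeds $R^{-i}/2$. By (7), this is impossible in Cases 2 and 3. Hence there is a sign $\delta$ with

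$$
i^\delta\notin J\qquad\text{and}\qquad R^{-i}/2<\pi_{i^\delta}<R^{1-i}/2 .
$$

These intervals are disjoint for different $i$. The seed therefore has at least $k+2$ distinct slopes, of which at least $k+1$ are nonzero. This contradiction proves property 2 and completes the proof of Theorem 1. □

### 4.4. Branch-and-cut

Take $h$ disjoint copies of the instance with $\varepsilon=1/2$, and minimize the sum of their objectives. The optimal value is $h$. We consider trees that branch on 0-1 variables and in which every leaf is infeasible or has LP bound at least $h$.

**Corollary 1.** *With $h$ sequentially lifted flow cover inequalities, the root bound is $h$. Suppose instead that every cut belongs to the family $\mathcal S_k$ of one copy, where the fixings at the current node may be imposed before the cut is derived. Then every such tree has at least $2^h$ leaves.*

*Proof.* The first statement follows from property 1.

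Consider a node that contains an optimal solution and at which $j\ge1$ copies have no fixed variable. Replace the solution in one of those copies by $(x^*,y^*)$. This shows that the node has bound at most $h-1/2$, so it is not a leaf.

The facet $c=1$ lies in neither of the hyperplanes $y_p=0$ and $y_p=1$. Hence each 0-1 variable takes both values among the optimal solutions of its copy. If the node branches in one of the $j$ copies, both children contain an optimal solution and have $j-1$ such copies. Otherwise some child contains an optimal solution and still has $j$ such copies. By induction from the leaves, at least $2^j$ leaves lie below the node. □

## 5. Models that require many slopes

For $k$-slope inequalities alone, far fewer arcs suffice.

**Theorem 2.** *Let $q>k\ge1$ and $R\ge2$ be integers. There is an instance with $2q+1$ arcs, integer capacities and demand, and total capacity at most $2^{q+2}R^{q-1}$, in which the valid $k$-slope inequalities close at most the fraction*

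$$
\varepsilon=\frac{q}{(q-k)(R-1)}
$$

*of the gap.*

*Proof.* We may assume $\varepsilon\le1$. For $i=1,\dots,q$, put

$$
\rho_i=R^{q-i},\qquad d=\rho_1,\qquad m_i=d+\sum_{1\le l<i}m_l+\rho_i .
$$

Take an inflow arc 0 of capacity $2d$. For each $i$, take an inflow arc $i^+$ and an outflow arc $i^-$, both of capacity $m_i$. Induction gives $m_i\le2^id$, which yields the bound on the total capacity. The objective is

$$
c=s+\sigma_0+\sum_{i=1}^q(\sigma_{i^+}+\sigma_{i^-})/\rho_i.
$$

With $\chi_i=y_{i^+}-y_{i^-}$, we have $e(y)=d(2y_0-1)+\sum_im_i\chi_i$. If all $\chi_i$ vanish, then $|e(y)|=d\ge\rho_l$ for all $l$. Otherwise let $i$ be the largest index with $\chi_i\ne0$. If $\chi_i=1$, then

$$
e(y)=\rho_i+2dy_0+\sum_{1\le l<i}m_l(1+\chi_l).
$$

This is at least $\rho_l$ for all $l\ge i$. It is also at least $m_l\ge\rho_l$ for each $l<i$ such that $l^+$ is open. The case $\chi_i=-1$ is symmetric. By Proposition 1, $c\ge1$ on $X$.

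Open exactly $i^+$ and the arcs $l^-$ with $l<i$. The excess is $\rho_i$, and $i^+$ can absorb it. The complementary set of open arcs has excess $-\rho_i$, which $i^-$ can absorb. Both points have $c=1$, so $Z_{ip}=1$.

Let $Q_i$ be the midpoint of these two points. It has $y\equiv\frac12$ and $\sigma_{i^+}=\sigma_{i^-}=\rho_i/2$. The point $Q_0$ with $y\equiv\frac12$ and $\sigma=0$ shows that $Z_{lp}=0$. The point

$$
Q^*=(1-\varepsilon)Q_0+\frac\varepsilon q\sum_{i=1}^qQ_i
$$

lies in $P$ and has objective value $\varepsilon$.

Suppose that $Q^*$ violates a valid $k$-slope inequality $F\le0$. Since $F(Q_i)\le0$ for $i\ge1$, we have $F(Q_0)>0$. Scale so that $F(Q_0)=1/2$, and put $\Delta_i=\alpha_{i^+}-\alpha_{i^-}$. Then $F(Q_i)=(1-\rho_i\Delta_i)/2$, and so

$$
\rho_i\Delta_i\ge1\ \text{ for all }i,\qquad \sum_i\rho_i\Delta_i<q/\varepsilon=(q-k)(R-1).
$$

Consequently the set $I=\{i:\rho_i\Delta_i<R-1\}$ has at least $k+1$ elements. For $i\in I$,

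$$
\sum_{l\in I,\ l<i}\Delta_l\le\sum_{1\le l<i}\frac{R-1}{\rho_l}<\frac1{\rho_i}\le\Delta_i. \tag{8}
$$

Form a multigraph on the distinct slope values, with an edge between $\alpha_{i^+}$ and $\alpha_{i^-}$ for each $i\in I$. It has at most $k+1$ vertices and at least $k+1$ edges, so it contains a cycle. By the triangle inequality, the length $\Delta_i$ of each edge on the cycle is at most the total length of the others. For the edge of largest index, this contradicts (8). □

*Example 1.* With $k=1$, $q=2$ and $R=101$, we obtain the row

$$
x_0+x_1+x_2-x_3-x_4\le101
$$

with capacities $(202,202,304,202,304)$. For the objective $s+\sigma_0+\sigma_2+\sigma_4+(\sigma_1+\sigma_3)/101$, all valid 1-slope inequalities together close at most 2% of the gap.

**Corollary 2.** *If $1\le k<n/2-1$, then $\varphi(n,k)=0$.*

*Proof.* For $n=2k+3$, take $q=k+1$ and let $R\to\infty$. For larger $n$, add inflow arcs with fixed cost 1, and extend $Q^*$ by zeros. Setting the new variables to zero in a valid $k$-slope inequality gives a valid $k$-slope inequality for the original model. □

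The next construction shows that much of the gap can remain even when nearly every arc has its own slope.

**Theorem 3.** *If $2\le k<n$, then $\varphi(n,k)\le1/(n-k+1)$.*

*Proof.* Let $t=n-k$ and $\theta=1/(t+1)$. Choose $0<\eta\le\theta/(2n)$ and $R\ge2/\eta$, so that $R\ge4nt$.

Let $d=1$. Arcs $j=1,\dots,n-1$ are inflow arcs with $m_j=1+R^j$. Arc $n$ is an outflow arc with $m_n=\sum_{j<n}m_j$. Write $\sigma_0=s$, and let

$$
c=y_n+\sum_{j=0}^{n-1}\sigma_j/R^j.
$$

Proposition 1, applied when $y_n=0$, shows that $c\ge1$ on $X$. Closing all arcs gives $Z_{ip}=1$. The point with $x_1=1$, $y_1=1/m_1$ and all other variables zero gives $Z_{lp}=0$.

Define $Q^*$ by $y^*\equiv\theta$ and $\sigma_j=\eta R^j$ for $0\le j<n$. The remaining flow is $x_n=\sum_{j<n}x_j+\eta-1$. It lies in $[0,\theta m_n]$, because $x_1\ge\theta R/2\ge1$. Thus $Q^*\in P$ and $c(Q^*)=\theta+n\eta$. Since $\eta$ can be arbitrarily small, it suffices to show that $Q^*$ satisfies every valid $k$-slope inequality $F\le0$.

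Eliminating the flows gives

$$
-F=\ell(y)+\sum_{j=0}^{n-1}\pi_j\sigma_j,
$$

where $\ell$ is affine, $\pi_0=\alpha_n$, and $\pi_j=\alpha_j-\alpha_n$ for $j\ge1$. The numbers $0,\alpha_1,\dots,\alpha_n$ take at most $k+1$ values. Hence the $|\pi_j|$ take at most $k$ nonzero values.

Put $\omega_j=\pi_jR^j$ and $W=\max_j|\omega_j|$, and call $j$ *light* if $|\omega_j|\le W/R$. Indices with $\pi_j=0$ are light. Among indices with the same nonzero $|\pi_j|$, all but the largest are light. So at least $t$ indices are light.

Let $S\subseteq\{0,\dots,n-1\}$ have $t$ elements. For $j\in S\setminus\{0\}$, take the point of $X$ in which only arc $j$ is open and $x_j=1$. If $0\in S$, take the point with all arcs closed. Add one more point, in which arc $n$ and the inflow arcs outside $S$ are open and $\sigma_0=\dots=\sigma_{n-1}=0$. It is feasible because $k\ge2$ leaves an inflow arc outside $S$.

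These $t+1$ points have average $y$-vector $y^*$. Hence $\ell(y^*)+\theta\sum_{j\in S}\omega_j\ge0$, and

$$
-F(Q^*)\ge\eta\sum_{j=0}^{n-1}\omega_j-\theta\sum_{j\in S}\omega_j. \tag{9}
$$

Let $\underline\omega=\min_j\omega_j$.

*Case 1. $\underline\omega\le-W/(2n)$.* Let $S$ consist of a minimizing index and $t-1$ other indices that are light. Since $\eta n\le\theta/2$, the right-hand side of (9) is at least

$$
\theta\big(-\underline\omega/2-tW/R\big)\ge0.
$$

*Case 2. $\underline\omega>-W/(2n)$.* Then some $\omega_j$ equals $W$, so $\sum_j\omega_j\ge W/2$. Let $S$ consist of light indices. The right-hand side of (9) is at least $\eta W/2-W/R\ge0$. □

## 6. Guarantees for $k$-slope inequalities

We now show that the threshold in Corollary 2 is correct up to an additive constant, and that Theorem 3 is exact for $k>2n/3$.

Shift and scale the objective so that $Z_{lp}=0$ and $Z_{ip}=1$. By LP duality, there is $p_0\ge0$ such that $c-p_0s$ has minimum 0 on $\prod_j\operatorname{conv}(T_j)$. This function is therefore a sum of affine functions $c_j(x_j,y_j)$, each nonnegative on $T_j$.

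Put $\zeta_j=x_j$ if the coefficient of $x_j$ in $c_j$ is nonnegative, and $\zeta_j=\sigma_j$ otherwise. With $\zeta_0=s$, we get

$$
c=\ell(y)+\sum_{j=0}^np_j\zeta_j,\qquad p_j\ge0,\quad \ell\text{ affine and nonnegative on }[0,1]^n. \tag{10}
$$

To see that $\ell$ is nonnegative, evaluate each $c_j$ at $\zeta_j=0$.

We call $0,\dots,n$ *items* and $p_j$ their *prices*. Set $y_0=1$, and let $m_0>0$ be an upper bound for $s$ on $P$. In the new variables, $X$ is given by integrality of $y$, the bounds $0\le\zeta_j\le m_jy_j$, and one equation

$$
\sum_{j=0}^n\kappa_j\zeta_j=\tilde e(y). \tag{11}
$$

Here $\tilde e$ is affine, $\kappa_0=1$, and $\kappa_j$ equals $\delta_j$ or $-\delta_j$ according as $\zeta_j$ is $x_j$ or $\sigma_j$. The sign $\kappa_j$ is the *side* of item $j$.

In an inequality $\ell'(y)+\sum_j\pi_j\zeta_j\ge0$, arc $j$ has slope $\kappa_0\pi_0-\kappa_j\pi_j$. So this is a $k$-slope inequality whenever the numbers $\kappa_j\pi_j$, $0\le j\le n$, take at most $k+1$ values. In particular, $\varphi(n,k)=1$ for $k\ge n$.

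**Theorem 4.** *If $n/2+1\le k<n$, then*

$$
\varphi(n,k)\ge(n-k+1)^{-r},\qquad\text{where } r=\Big\lceil\log_2\frac{k-1}{2k-n-1}\Big\rceil .
$$

*Proof.* Let $Q^*=(x^*,y^*)\in P$ satisfy all valid $k$-slope inequalities. Order the items on each side by nondecreasing price, and call the first one the *leader*.

We modify $c$ in rounds, keeping the form (10) and the property $c\ge1$ on $X$. A round *merges* some items, which means that their prices are lowered to the price of their leader. Leaders are never merged. Let $\nu+1$ be the number of unmerged items, so that initially $\nu=n$. We continue while $\nu>k$.

For an unmerged item $i$, put $\mu_i=\min\{1,p_im_i\}$. Let $c^i$ be obtained from the current $c$ by lowering to $p_i$ every larger price on the side of $i$. We claim that

$$
c^i\ge\mu_iy_i \tag{12}
$$

is valid for $X$.

Suppose that a point of $X$ violates (12). Then $y_i=1$ and $p_i>0$. Moreover, the items on the side of $i$ with price at least $p_i$ have total $\zeta$-value less than $m_i$. Move this whole amount to item $i$. The bounds and (11) still hold. The value of $c$ at the new point equals the old value of $c^i$, which is less than 1. This contradiction proves (12).

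Let the two sides have $A$ and $B$ unmerged items, so that $A+B=\nu+1>k+1$. If $i$ is among the first $k+1-B$ unmerged items on the side with $A$ items, then (12) is a $k$-slope inequality. In that case

$$
\mu_iy_i^*\le c^i(Q^*)\le c(Q^*). \tag{13}
$$

The same holds with the sides exchanged. Thus (13) holds for at least $(k-B)+(k-A)=2k-\nu-1$ unmerged items that are not leaders.

Choose $b=\min\{2k-\nu-1,\ \nu-k\}$ of these items. For each of them, replace $p_i\zeta_i$ by $p'\zeta_i+\mu_iy_i$, where $p'$ is the price of its leader. The new function has the form (10).

It is also at least 1 on $X$. This is clear at a point where $\mu_iy_i=1$ for some chosen $i$. At any other point, $\mu_iy_i\ge p_i\zeta_i$ for every chosen $i$, so the value has not decreased. By (13), the value at $Q^*$ is multiplied by at most $b+1\le n-k+1$.

Each round replaces $D=2k-\nu-1$ by $\min\{2D,k-1\}$, and initially $D=2k-n-1\ge1$. After $r$ rounds we have $\nu=k$. The final inequality $c\ge1$ is then a valid $k$-slope inequality, so it holds at $Q^*$. Hence the original objective satisfies $(n-k+1)^rc(Q^*)\ge1$. □

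**Corollary 3.** *If $2n/3<k<n$, then $\varphi(n,k)=1/(n-k+1)$.*

*Proof.* Here $2k-n-1\ge n-k\ge1$, so Theorem 4 applies with $r=1$. Theorem 3 gives the reverse inequality. □

For integer data, the guarantee can also be stated in terms of the capacities.

**Theorem 5.** *Let $k\ge2$ and $M\ge2$. Among instances with integer capacities and demand and $\sum_{j\in N}m_j\le M$, the worst-case fraction of the gap closed by the valid $k$-slope inequalities lies between*

$$
\tfrac12(4M)^{-1/\lfloor k/2\rfloor}\qquad\text{and}\qquad 8M^{-1/(2k)}.
$$

*Proof.* For the upper bound we may assume $M^{1/(2k)}\ge8$. Apply Theorem 2 with $q=2k$ and $R=\lfloor M^{1/(2k)}/2\rfloor\ge4$. The total capacity is at most $(2R)^{2k}\le M$. The fraction closed is at most $2/(R-1)\le8M^{-1/(2k)}$.

For the lower bound, start from (10). A positive gap implies that the flow conservation row is not redundant, so $d<\sum_{j\in N^+}m_j$. Hence $s\le M$ and $\sum_{j=0}^n\zeta_j\le2M$ on $P$. We lower the prices in three steps.

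First, replace every price above 1 by 1. For fixed 0-1 values of $y$, the polytope defined by (11) and the bounds is integral. At an integer point, either an affected item has $\zeta_j\ge1$ or the value is unchanged. So the function remains at least 1 on $X$.

Second, replace every price below $1/(4M)$ by 0. The function remains at least $1/2$ on $X$.

Third, let $h=\lfloor k/2\rfloor$, and round each positive price down to the nearest of the numbers $(4M)^{-i/h}$, $i=1,\dots,h$. The resulting function $\tilde c$ satisfies

$$
\tilde c\ge\tfrac12(4M)^{-1/h}\quad\text{on }X.
$$

Its signed prices take at most $2h+1\le k+1$ values, so this is a valid $k$-slope inequality. Since $\tilde c\le c$ on $P$, the lower bound follows. □

Thus $2\lceil\log_2(4M)\rceil$ slopes always close a quarter of the gap, while the fraction guaranteed by $o(\log M)$ slopes tends to zero.

## References

1. Atamtürk, A. (2004): Sequence independent lifting for mixed-integer programming. Oper. Res. **52**, 487–490
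2. Basu, A., Conforti, M., Di Summa, M., Jiang, H. (2023): Complexity of branch-and-bound and cutting planes in mixed-integer optimization. Math. Program. **198**, 787–810. (Source of the disjoint-copies counting argument used in Corollary 1.)
3. Bradley, G.H. (1971): Transformation of integer programs to knapsack problems. Discrete Math. **1**, 29–45
4. Carnes, T., Shmoys, D.B. (2015): Primal-dual schema for capacitated covering problems. Math. Program. **153**, 289–308
5. Dash, S., Günlük, O., Wolsey, L.A. (2016): The continuous knapsack set. Math. Program. **155**, 471–496
6. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P. (1999): Lifted cover inequalities for 0-1 integer programs: complexity. INFORMS J. Comput. **11**, 117–123
7. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P. (1999): Lifted flow cover inequalities for mixed 0-1 integer programs. Math. Program. **85**, 439–467. (Statements and numbering are those of the manuscript of June 2, 1999.)
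8. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P. (2000): Sequence independent lifting in mixed integer programming. J. Comb. Optim. **4**, 109–129
9. Hunsaker, B., Tovey, C.A. (2005): Simple lifted cover inequalities and hard knapsack problems. Discrete Optim. **2**, 219–228
10. Louveaux, Q., Wolsey, L.A. (2007): Lifting, superadditivity, mixed integer rounding and single node flow sets revisited. Ann. Oper. Res. **153**, 47–77
11. Marchand, H., Wolsey, L.A. (1999): The 0-1 knapsack problem with a single continuous variable. Math. Program. **85**, 15–33
12. Padberg, M.W., Van Roy, T.J., Wolsey, L.A. (1985): Valid linear inequalities for fixed charge problems. Oper. Res. **33**, 842–861
13. Prasad, S., Vitercik, E., Balcan, M.-F., Sandholm, T. (2024): New sequence-independent lifting techniques for cutting planes and when they induce facets. arXiv:2401.13773
14. Van Roy, T.J., Wolsey, L.A. (1986): Valid inequalities for mixed 0-1 programs. Discrete Appl. Math. **14**, 199–213
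15. Wolsey, L.A. (1977): Valid inequalities and superadditivity for 0-1 integer programs. Math. Oper. Res. **2**, 66–77
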